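\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=175mm,top=20mm,bottom=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{$D$-optimal two-level partial profile choice designs for every sufficiently large number of choice sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine $D$-optimal partial profile designs with $n$ two-level factors, profile strength $2\le\rho\le n-2$ and $N$ choice sets, with no divisibility condition on $N$. Paired designs are obtained for every $N\ge 3n+c_\rho$, and designs with choice sets of size $3\le m\le 2^\rho-3$ for every $N\ge c'_\rho n$, where the constants depend only on $\rho$. The model is the main effects multinomial logit model with equally attractive options.
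\end{abstract}

\section{Introduction}

In a discrete choice experiment, respondents are shown several sets of competing products and pick one product from each set. A product, or profile, is specified by the levels of $n$ factors, which here have two levels each. A choice design consists of $N$ choice sets of $m$ profiles, selected so that the effects of the factors can be estimated as precisely as possible.

Profiles that differ in many factors are hard to compare. A partial profile design therefore lets at most $\rho$ factors vary within a choice set. These are the active factors of the set, and $\rho$ is the profile strength.

Gro{\ss}mann and Schwabe (2015) survey the theory of such designs. Gra{\ss}hoff et al.\ (2004) construct optimal pairs from Hadamard matrices, and Gro{\ss}mann et al.\ (2009) use weighing matrices for two groups of factors. Manna and Das (2015) obtain smaller two-level designs and extend them to $m>2$. Their designs have a scalar information matrix of maximum trace, which requires $n$ to divide $N\rho$. In practice $N$ is set by the budget, and one often has to search numerically (see, e.g., Mao and Kessels, 2026). For full profiles, arbitrary $N$ is treated by Singh et al.\ (2015), and for pairs that problem is closely tied to the classical theory of $D$-optimal weighing designs (Ehlich, 1964; Galil and Kiefer, 1980). We know of no corresponding theory for partial profiles.

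In this paper we develop one, for $2\le\rho\le n-2$, under the main effects multinomial logit model with equally attractive options. We construct a $D$-optimal paired design for every $N\ge 3n+c_\rho$ (Theorem \ref{main}). Its information matrix has one of eight explicit forms, governed by the parity of $\rho$. For odd $\rho$, the factors are active almost equally often and at most four of them are involved in correlations. For even $\rho$, apart from one exceptional family, the suitably scaled eigenvalues take two consecutive \emph{even} values, and the design is also $A$-optimal. We then solve the problem for $3\le m\le 2^\rho-3$ and every $N\ge c'_\rho n$ (Theorem \ref{mainm}). The constants depend only on $\rho$, but our proofs make them large. The upper bounds for pairs hold for all $N\ge3n$, so they also certify small designs.

Section 2 gives the set-up and the candidate information matrices. Section 3 proves that no paired design improves on them, Section 4 constructs the designs, and Section 5 treats larger choice sets.

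\section{Set-up and the information matrix}

Throughout, $2\le\rho\le n-2$. With the levels coded as $\pm1$, a choice set is an $m\times n$ matrix $Z$ with distinct rows and at most $\rho$ non-constant columns. A design is a list $Z_1,\ldots,Z_N$ of choice sets, in which repetition is allowed. Its information matrix for the main effects is $C=M/(2^nN)$, where
\[
M=\sum_{p=1}^N\Sigma(Z_p),\qquad \Sigma(Z)=\frac1m Z'Z-\frac1{m^2}Z'\mathbf 1\mathbf 1'Z
\]
(Street and Burgess, 2007; Manna and Das, 2015). Let $\mathcal D_{N,n,m,\rho}$ be the class of designs with $M$ positive definite. A design is $D$-optimal if it maximizes $\det M$ in this class, and $A$-optimal if it minimizes $\tr M^{-1}$.

Put $v=1$ for even $m$ and $v=1-1/m^2$ for odd $m$. A diagonal entry of $\Sigma(Z)$ is at most $v$, with equality when the column of $Z$ has sum $0$ or $\pm1$. We call $Z$ \emph{balanced} if it has $\rho$ such columns. Write
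\[
N\rho=nr+s,\quad 0\le s<n,\qquad \Delta=\diag(r_1,\ldots,r_n)=(r+1)I_s\oplus rI_{n-s}.
\]

\begin{lemma}\label{schur}
If $r\ge1$ and $f$ is convex and non-increasing, then $\tr f(M)\ge\tr f(v\Delta)$ throughout $\mathcal D_{N,n,m,\rho}$. In particular, a design with $M=v\Delta$ is $D$- and $A$-optimal.
\end{lemma}

\begin{proof}
Let factor $i$ be active in $a_i$ sets. By Jensen's inequality, $\tr f(M)\ge\sum f(M_{ii})\ge\sum f(va_i)$. Among integers with $\sum a_i\le N\rho$, the last sum is least for $a_i=r_i$.
\end{proof}

For $m=2$ we have $M=X'X$, where the $p$-th row of $X$ is half the difference of the profiles in $Z_p$. The \emph{weight} of a vector is its number of non-zero entries. The possible $X$ are the $N\times n$ matrices with entries $0,\pm1$ and row weights between $1$ and $\rho$. We call $M$ \emph{attainable} if $M=X'X$ for such a matrix with all row weights equal to $\rho$. The number of rows is then $(\tr M)/\rho$. Sums of attainable matrices are attainable. Let $\sigma(M)=\sum_{i<j}M_{ij}$.

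\begin{lemma}\label{parity}
An attainable matrix $M$ of trace $N\rho$ satisfies
\begin{itemize}
\item[(a)] $\sum_jM_{ij}\equiv\rho M_{ii}\pmod 2$ for every $i$;
\item[(b)] $\sigma(M)\equiv-N(\rho-1)/2\pmod4$ for odd $\rho$, and $\sigma(M)\equiv N\rho/2\pmod 2$ for even $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
A row $x$ of $X$ has sum $y\equiv\rho\pmod2$. It contributes $x_iy$ to $\sum_jM_{ij}$ and $(y^2-\rho)/2$ to $\sigma(M)$. Now $y^2\equiv1\pmod8$ for odd $\rho$, and $y^2\equiv0\pmod4$ for even $\rho$.
\end{proof}

These congruences often exclude $\Delta$, and Table \ref{tb1} defines the matrix $M^*=M^*(N)$ that replaces it. Here $a*b=ab'+ba'$, and $E_{ij}=e_i*e_j$ for the unit vectors $e_i$. For odd $\rho$, let $\kappa$ be the remainder of $N(\rho-1)/2$ modulo $4$. For even $\rho$, write $N\rho=nu+2t$ with $u$ even and $0\le t<n$. In every case $M^*$ has trace $N\rho$ and satisfies (a) and (b).

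\begin{table}[ht]
\caption{The matrix $M^*$ for paired designs.}\label{tb1}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|l|l|}
\hline
Case & $\rho$ & Condition & $M^*$\\ \hline
(i) & odd & $\kappa=0$ & $\Delta$\\
(ii) & odd & $\kappa=1$ & $\Delta+E_{12}+E_{13}+E_{23}$\\
(iii) & odd & $\kappa=3$ & $\Delta-E_{12}-E_{13}-E_{23}$\\
(iv) & odd & $\kappa=2$, $1\le s\le3$ & $\Delta+2E_{12}$\\
(v) & odd & $\kappa=2$, $s\notin\{1,2,3\}$ & $\Delta+E_{13}+E_{14}+E_{23}-E_{24}$\\ \hline
(vi) & even & $4\mid N\rho$ & $(u+2)I_t\oplus uI_{n-t}$\\
(vii) & even & $4\nmid N\rho$, $t\ge1$ & $\left(\begin{smallmatrix}u+1&1\\1&u+1\end{smallmatrix}\right)\oplus(u+2)I_{t-1}\oplus uI_{n-t-1}$\\
(viii) & even & $4\nmid N\rho$, $t=0$ & $\left(\begin{smallmatrix}u+1&1\\1&u-1\end{smallmatrix}\right)\oplus uI_{n-2}$\\ \hline
\end{tabular}
\end{table}

We shall use two standard facts about the principal submatrices $A_S$ of a positive definite matrix $A$. The first is Fischer's inequality, $\det A\le\prod_S\det A_S$, where $S$ runs over a partition of the indices. The second is
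\begin{equation}\label{inv}
(A^{-1})_{ii}\ge\big((A_S)^{-1}\big)_{ii}\qquad(i\in S).
\end{equation}

\section{Optimality bounds for paired designs}

In this section $M=X'X$ belongs to an arbitrary design in $\mathcal D_{N,n,2,\rho}$, and $\delta=N\rho-\tr M\ge0$. Distinct factors $i,j$ are \emph{neighbours} if $M_{ij}\ne0$. We first consider even $\rho$.

\begin{lemma}\label{even}
If $\rho$ is even and $N\ge n$, then for every $\tau\ge0$,
\begin{equation}\label{res}
\tr(M+\tau I)^{-1}\ge\frac{t}{u+2+\tau}+\frac{n-t}{u+\tau}.
\end{equation}
Moreover, $\det M\le(u+2)^tu^{n-t}$.
\end{lemma}

\begin{proof}
Put $A=M+\tau I$ and $\mu=u+1+\tau$, so that $\mu\ge\rho+1\ge3$. The line $\ell(x)=(2\mu-x)/(\mu^2-1)$ meets $1/x$ at $x=\mu\pm1$, and lies below it for $x>0$ with $|x-\mu|>1$. Hence $\sum_i\ell(A_{ii})$ exceeds the right side of (\ref{res}) by $\delta/(\mu^2-1)$. We compare $(A^{-1})_{ii}$ with $\ell(A_{ii})$. Call $i$ \emph{critical} if $A_{ii}=\mu$.

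\medskip\noindent\textbf{Case 1:} critical factors with a critical neighbour. If $j$ is such a neighbour of $i$, then (\ref{inv}) gives $(A^{-1})_{ii}\ge\mu/(\mu^2-M_{ij}^2)\ge\ell(\mu)$.

\medskip\noindent\textbf{Case 2:} critical factors with no neighbour. Here $(A^{-1})_{ii}=\ell(\mu)-1/\{\mu(\mu^2-1)\}$. The $i$-th row sum of $M$ is odd, so $i$ is active in a row of $X$ of odd weight. There are at most $\delta$ such rows, and hence at most $\rho\delta$ such factors. Their total shortfall is at most $\delta/(\mu^2-1)$.

\medskip\noindent\textbf{Case 3:} all other factors. Attach each remaining critical factor to one of its neighbours, which is non-critical. Let $S$ consist of a non-critical factor $h$ and the $q$ factors attached to it. Then $A_{hh}=\mu+b$ with $b$ a non-zero integer. By (\ref{inv}), it is enough to show that $\tr (A_S)^{-1}\ge\sum_{i\in S}\ell(A_{ii})$. This is clear if $q=0$.

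For $q\ge1$, let $w=\sum_{i\in S\setminus\{h\}}M_{hi}^2\ge q$. No two attached factors are neighbours. So $A_S$ has $q-1$ eigenvalues equal to $\mu$, and two more with sum $2\mu+b$ and product $P=\mu(\mu+b)-w>0$. Therefore
\begin{align*}
(\mu^2-1)\Big\{\tr (A_S)^{-1}-\sum_{i\in S}\ell(A_{ii})\Big\}
&=\frac{(\mu^2-1)(2\mu+b)}{P}-(2\mu-b)-\frac{q-1}{\mu}\\
&\ge\frac{(b\mu-w)^2+\mu^2(w-1)-w}{\mu P},
\end{align*}
where the second line is the first with $q$ replaced by $w$. The numerator is non-negative, since $\mu^2(w-1)\ge w$ for $w\ge2$, and $|b\mu-1|\ge1$ for $w=1$.

\medskip Adding the three cases proves (\ref{res}). The integral over $\tau\ge0$ of its left side minus its right side is $\log\{(u+2)^tu^{n-t}/\det M\}$, which gives the last assertion.
\end{proof}

For the remaining cases, let $\theta=1+1/r$ and $\phi(x)=r\theta^{x-r}$. On the positive integers, $x/\phi(x)$ increases up to $x=r$, equals $1$ at $r$ and $r+1$, and then decreases. Also $\prod_i\phi(M_{ii})=\theta^{-\delta}\det\Delta$. Fischer's inequality thus gives, for any set $S$ of factors, possibly empty,
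\begin{equation}\label{loc}
\frac{\det M}{\det\Delta}\le\theta^{-\delta}\,\frac{\det M_S}{\prod_{i\in S}\phi(M_{ii})}.
\end{equation}

\begin{lemma}\label{exc}
In case (viii), if $N\ge3n$, then $\det M\le\det M^*$.
\end{lemma}

\begin{proof}
Here $r=u\ge6$, and we must bound the ratio in (\ref{loc}) by $1-2/r^2$. If $\delta\ge1$, the ratio is at most $\theta^{-1}$. If some $M_{ii}\le r-2$, it is at most $(1-2/r)\theta^2<1-3/r^2$. Both bounds suffice, so assume that $\delta=0$ and that all $M_{ii}\ge r-1$. Lemma \ref{parity} now applies.

If $M_{ii}=r-1$, then $i$ has a neighbour $j$ by (a). With $x=M_{jj}$, the ratio is at most $\{(r-1)x-1\}/\{\phi(r-1)\phi(x)\}$. Over the positive integers this is largest at $x=r+1$, where it equals $1-2/r^2$.

Otherwise all $M_{ii}=r$. By (b) some off-diagonal entry is odd, and by (a) its row contains another. So some $M_S$ of order $3$ has off-diagonal entries $x,y,z$ with $xy\ne0$, and the ratio is at most $1-(x^2+y^2+z^2-2xyz/r)/r^2$. The expression in parentheses is at least $2$ if $|x|,|y|,|z|\le1$. Otherwise it is at least $\max(x^2,y^2,z^2)\ge4$, because $|x|,|y|,|z|<r$.
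\end{proof}

\begin{lemma}\label{odd}
In cases (ii)--(v), if $N\ge3n$, then $\det M\le\det M^*$.
\end{lemma}

\begin{proof}
Here $r\ge9$. Put $y=1/(r_1r_2)$. In the four cases, $\det M^*/\det\Delta$ equals
\[
1-\frac{r_1+r_2+r_3-2}{r_1r_2r_3},\qquad 1-\frac{r_1+r_2+r_3+2}{r_1r_2r_3},\qquad 1-4y,\qquad(1-2y)^2,
\]
and each of these is at least $1-4y\ge1-4/r^2$. Suppose that $\det M>\det M^*$. Both $\theta^{-1}$ and $(1-3/r)\theta^3$ are less than $1-4/r^2$. So (\ref{loc}) gives $\delta=0$ and $M_{ii}\ge r-2\ge7$ for all $i$.

Write $M=D+K$, where $D$ is the diagonal part, and let $e=\sum_{i<j}K_{ij}^2$. We make two changes, neither of which lowers the determinant. First, if $e>6$, we scale $K$ down until $e=6$. This is allowed because $\log\det(D+xK)$ is concave on $[0,1]$ and has derivative zero at $0$.

Second, whenever $D_{ii}\ge D_{jj}+2$, we move one unit from $D_{ii}$ to $D_{jj}$. To justify this, let $G$ be $D+K$ without rows and columns $i,j$, and let $b_i,b_j$ be columns $i,j$ of $K$ without those rows. By taking Schur complements, the move adds
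\[
\big(D_{ii}-D_{jj}-1-b_i'G^{-1}b_i+b_j'G^{-1}b_j\big)\det G
\]
to the determinant. Let $w$ be the sum of the squares above the diagonal of $G$. Then $b_i'b_i\le6-w$, while the eigenvalues of $G$ are at least $7-\sqrt{2w}>6-w$. Hence $b_i'G^{-1}b_i\le1$, as required.

After finitely many moves, $D$ is a rearrangement of $\Delta$. With $R=D^{-1/2}KD^{-1/2}$, we then have
\begin{equation}\label{contra}
\det(I+R)>\det M^*/\det\Delta\ge1-4y.
\end{equation}
Suppose that $e=6$. Then $\tr R=0$, $\tr R^2\ge12y$, and each eigenvalue $x$ of $R$ satisfies $|x|\le\sqrt{12}/9<0.39$. For such $x$, $\log(1+x)\le x-x^2/2+x^3/3\le x-0.37x^2$. So $\log\det(I+R)\le-4.44y$. But $\log(1-4y)\ge-4y/(1-4y)>-4.21y$, which contradicts (\ref{contra}).

Thus $e\le5$, and $K$ was not scaled. By Lemma \ref{parity}, $K$ has even row sums and $\sigma(K)\equiv-\kappa\not\equiv0\pmod4$. So $K$ is either $\pm2E_{ij}$ or a cycle of length $3$, $4$ or $5$ with entries $\pm1$. Each possibility contradicts (\ref{contra}), as follows.

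For $\pm2E_{ij}$, $\det(I+R)\le1-4y$. For a $5$-cycle, $\det(I+R)\le1-5y+5/r^4+2/r^5<1-4y$.

For a triangle, $\kappa$ is odd, and the product $\pi$ of the three entries is $1$ if $\kappa=1$ and $-1$ if $\kappa=3$. If the corresponding entries of $D$ are $a,b,c$, then $\det(I+R)=1-(a+b+c-2\pi)/(abc)$. This increases with $a,b,c$, so it is at most $\det M^*/\det\Delta$.

For a $4$-cycle, $\kappa=2$ and the product of the entries is $-1$. Hence
\[
\det(I+R)=1-\sum_{\text{edges }ij}\frac1{D_{ii}D_{jj}}+4\prod_{\text{vertices }i}\frac1{D_{ii}},
\]
which increases with each $D_{ii}$. In case (v) it is therefore at most $(1-2y)^2$. In case (iv), every term of the sum is at least $y$ and two terms are at least $\theta y$. This gives $\det(I+R)\le1-4y-2y/r+4/r^4<1-4y$.
\end{proof}

Lemmas \ref{schur} and \ref{even}--\ref{odd} together give the following result.

\begin{theorem}\label{bound}
If $N\ge3n$, then $\det M\le\det M^*$ throughout $\mathcal D_{N,n,2,\rho}$. In cases (i), (vi) and (vii), this holds for all $N\ge n$, and so does $\tr M^{-1}\ge\tr (M^*)^{-1}$.
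\end{theorem}

Below, $W(k,a)$ denotes a weighing matrix, that is, a matrix $W$ of order $k$ with entries $0,\pm1$ and $W'W=aI$. Also $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

\begin{exmp}
Let $n=16$, $\rho=4$ and $N=20$. Although $N\rho/n=5$ is an integer, $5I$ is not attainable. With $W=W(4,3)$, the design
\[
X=\begin{pmatrix}W&0&I_4&0\\-W&0&I_4&0\\0&W&I_4&0\\0&-W&I_4&0\\0&0&0&H\otimes H\end{pmatrix}
\]
has $M=6I_8\oplus4I_8$. It is $D$- and $A$-optimal in $\mathcal D_{20,16,2,4}$.
\end{exmp}

\begin{exmp}
Let $n=6$, $\rho=3$ and $N=18$. Start with the rows $(1,1,1,0,0,0)$ and $(1,-1,0,1,0,0)$. Add $W(4,3)$ on factors $1,2,5,6$, and $\left(\begin{smallmatrix}H&I_2\\-H&I_2\end{smallmatrix}\right)$ on factors $3,4,5,6$. Finally add three columns of $H\otimes H$, once on factors $1,2,3$ and once on factors $4,5,6$. Then $M=9I+E_{13}+E_{14}+E_{23}-E_{24}$, so the design is $D$-optimal in $\mathcal D_{18,6,2,3}$.
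\end{exmp}

\section{Construction of optimal paired designs}

In this section we show that $M^*$ is attainable. We first do so for fixed $n$ and large $N$, and then give a construction whose size is linear in $n$. Let $k$ be the least power of $2$ greater than $\rho$. Since $4\mid k$,
\begin{equation}\label{period}
M^*(N+kn)=M^*(N)+k\rho I.
\end{equation}
Part (a) of the next lemma is classical (see Geramita and Seberry, 1979).

\begin{lemma}\label{basic}
(a) For $0\le a\le\rho$ there is a weighing matrix $W_a=W(k,a)$.

(b) If $x\in\{0,\pm1\}^n$ has weight $\rho$, then $k\rho I-xx'$ is attainable, and hence so is $k\rho I$.
\end{lemma}

\begin{proof}
(a) The matrix $Q=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ anticommutes with $H$. So if $W$ is a skew-symmetric weighing matrix of weight $a$, then $W\otimes H$ and $W\otimes H+I\otimes Q$ are skew-symmetric weighing matrices of weights $2a$ and $2a+1$. Start from $W=(0)$.

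(b) Put $\rho$ columns of a Hadamard matrix of order $k$ on the support of $x$, signed so that the first row is $x'$. The $n$ cyclic shifts of this matrix together give $M=k\rho I$. Now delete the row $x'$.
\end{proof}

The passage from integer to non-negative combinations in the next lemma follows Graver and Jurkat (1973) and Wilson (1973). For full profiles, the corresponding lattice is studied by de Launey and Levin (2010).

\begin{lemma}\label{lattice}
Let $L$ be the additive group generated by the attainable matrices of order $n$. Then $L$ contains every symmetric integer matrix of trace $N\rho$ that satisfies (a) and (b) of Lemma \ref{parity}. Consequently, for fixed $n$, $M^*(N)$ is attainable for all large $N$.
\end{lemma}

\begin{proof}
Write $\langle x\rangle=xx'$. The diagonals of the elements of $L$ include all $e_i-e_j$, and hence all integer vectors with sum divisible by $\rho$. The congruences are additive. So it suffices to treat a matrix $K$ with zero diagonal and even row sums, where $4\mid\sigma(K)$ for odd $\rho$ and $2\mid\sigma(K)$ for even $\rho$.

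Let $a,b,c,d$ be signed unit vectors such that $a,b$ are orthogonal to $c,d$. As $n\ge\rho+2$, there is a $(0,1)$-vector $w$ of weight $\rho-2$ on the other coordinates. Hence $L$ contains
\[
\langle w+a+c\rangle+\langle w+b+d\rangle-\langle w+a+d\rangle-\langle w+b+c\rangle=(a-b)*(c-d).
\]
For four distinct unit vectors, this is a signed $4$-cycle with $\sigma=0$.

The odd entries of $K$ form a graph with even degrees and an even number of edges. Modulo $2$, this graph is a sum of an even number of triangles. It is therefore a sum of $4$-cycles, because any two triangles are linked by a chain of triangles in which consecutive ones share an edge. We may thus assume that all entries of $K$ are even.

Taking $b=-a$ gives $2E_{ij}\pm2E_{il}\in L$ for distinct $i,j,l$. These generate all even $K$ with $4\mid\sigma(K)$. For even $\rho$, $L$ also contains $\langle w+a\rangle-\langle w-a\rangle=2a*w$ with $w$ of weight $\rho-1$, and this has $\sigma\equiv2\pmod4$. The first assertion follows.

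By Lemma \ref{basic}(b), an element of $L$ becomes attainable on adding any sufficiently large multiple of $k\rho I$. Apply this to $M^*(1),\ldots,M^*(kn)$ and use (\ref{period}).
\end{proof}

We now construct diagonal matrices from the blocks
\[
B_a=\begin{pmatrix}W_a&W_{\rho-a}\\W_a&-W_{\rho-a}\end{pmatrix}.
\]
The rows of $B_a$ have weight $\rho$. Its columns are orthogonal, with weight $2a$ in the left half and $2(\rho-a)$ in the right half. Chaining such blocks is the idea of the spectral tetris construction of Casazza et al.\ (2011), with weighing matrices in place of square roots. We call the following version \emph{Method-T}.

\begin{lemma}\label{tetris}
Let $c_1$ be a positive integer and $c_2=k(2\rho c_1^2+c_1)$. Let $g_1,\ldots,g_n$ be integers in $[0,c_1]$ whose sum is divisible by $k\rho$. If at most $c_1$ of them are less than $\rho$ and at least $c_2$ of them exceed $\rho$, then $2\diag(g_1,\ldots,g_n)$ is attainable.
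\end{lemma}

\begin{proof}
From the factors with $g_i\ge\rho$, form as many groups of $k$ factors with a common value of $g_i$ as possible. At most $(k+1)c_1$ factors belong to no group. Their values add up to $k\lambda$ for an integer $\lambda\le2c_1^2$.

Represent each group by an interval whose length is the common value, and place the intervals end to end in decreasing order of length. The total length is congruent to $-\lambda$ modulo $\rho$, and the first $\rho\lambda$ intervals are longer than $\rho$.

Cover this line from the left by long segments, of length $\rho$, and short segments, of length $\rho-1$. Until $\lambda$ short segments have been used, lay a short one if it fits in the rest of the current interval, and a long one otherwise. When a long one is forced, the room left in the next interval exceeds the previous room, because that interval is longer than $\rho$. So at most $\rho-2$ long segments occur in succession, and this stage ends within the first $\rho\lambda$ intervals. The remaining length is a multiple of $\rho$, and we cover it by long segments.

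A long segment meets at most two intervals, in lengths $a$ and $\rho-a$. For it, take a copy of $B_a$ on new rows, with its halves on the two corresponding groups (a zero half is discarded). For a short segment, take a copy of $B_1$ on new rows, with its right half on the corresponding group. Each grouped factor $i$ now has weight $2g_i$.

The left halves of the latter copies supply $k\lambda$ columns of weight $2$ with disjoint supports. Share these out, giving each ungrouped factor $i$ the sum of $g_i$ of them. All rows have weight $\rho$, and the columns remain orthogonal.
\end{proof}

Method-T needs $2k\mid N$ and gives no off-diagonal entries. The next lemma removes both restrictions without making any factor active more than $3\rho$ times.

\begin{lemma}\label{starter}
For all $n$ and $N$ there is a $(0,\pm1)$-matrix $F$, of size bounded in terms of $\rho$ and with all row weights $\rho$, such that
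\begin{itemize}
\item[(a)] the number of rows is congruent to $N$ modulo $2k$;
\item[(b)] the non-zero off-diagonal entries of $F'F$ are those of $M^*$, in the same positions;
\item[(c)] for even $\rho$, all column weights are at most $3\rho$;
\item[(d)] for odd $\rho$, the first four columns have weight at most $2\rho$, and every other column has weight at most $2\rho$ or exactly $h$. Here $h\in\{3\rho-6,3\rho-3\}$ may be prescribed.
\end{itemize}
\end{lemma}

\begin{proof}
Take $N_0\equiv N\pmod{2k}$ with $1\le N_0\le2k$. Reserve columns $1$ to $4$, which may remain zero. For $\rho=2$, use $\lfloor N_0/2\rfloor$ copies of $H$ on new columns, together with the row $e_1+e_2$ if $N_0$ is odd. From now on let $\rho\ge3$ and $p=\lfloor\rho/2\rfloor$.

For signed unit vectors $a,b,c$ on distinct columns, the \emph{triple} $[a,b,c]$ consists of the rows $a-b$, $b-c$, $c-a$. It adds $2$ to the weights of its three columns, and its column sums are zero. Direct expansion gives the following off-diagonal contributions to $F'F$, where $z$ is a new column at each use.
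\begin{center}
\begin{tabular}{|c|l|l|}
\hline
 & Triples & Contribution\\ \hline
G1 & $[a,b,c]$ & $-(a*b+b*c+c*a)$\\
G2 & $[a,b,z]$, $[a,b,-z]$ & $-2a*b$\\
G3 & $[a,b,-c]$, $[a,-b,-d]$ & $a*c+a*d+b*c-b*d$\\
G4 & $[a,-b,z]$, $[b,-c,z]$, $[c,-a,z]$ & $a*b+b*c+c*a$\\
G5 & $[a,c,z]$, $[c,b,-z]$, $[b,d,z]$, $[d,a,-z]$ & $-(a+b)*(c+d)$\\ \hline
\end{tabular}
\end{center}
Together, G1 and G4 form a $12\times4$ matrix $T$ with orthogonal columns of weight $6$. So $V_j=I\otimes W_j\otimes T$, which may have any multiple of $12k$ rows, has row weight $2j$ and orthogonal columns of weight $6j$. Its columns sum to zero on each triple of rows, and hence are orthogonal to the columns of any $Y\otimes\mathbf 1_3$.

\medskip\noindent\textbf{Step 1.} Take $N_0$ rows of ones on disjoint sets of $\rho$ new columns. Split each set into $p$ pairs, with one column left over if $\rho$ is odd. For every two pairs $\{a,b\}$, $\{c,d\}$ in the same set, use G5 to cancel the entries between them. A paired column now has weight $4p-3$. The columns $z$ have weight $8$ and occur only if $\rho\ge4$.

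\medskip\noindent\textbf{Step 2, odd $\rho$.} Apply G1 to each pair together with the left-over column of its set. This cancels all remaining off-diagonal entries. Then produce those of $M^*$ on the reserved columns, using G4, G1, G2 or G3 in cases (ii), (iii), (iv) or (v) respectively. All column weights are at most $2\rho$. The number of triples is congruent to $N_0p-\kappa\equiv0\pmod4$.

\medskip\noindent\textbf{Step 2, even $\rho$.} The entry of each of the $N_0p$ pairs must still be changed by $-1$. If $4\nmid N\rho$, the entry of $\{1,2\}$ must be changed by $+1$. The number of changes is even. For a change by $\eta=\pm1$ at $\{a,b\}$, put the row $a+\eta b$ into a matrix $Y$, and use G2 to contribute $-2\eta\,a*b$. Extend $Y$ by copies of $H$ on new columns until it has a multiple of $4k$ rows. Add the rows $(Y\otimes\mathbf 1_3,\ V_{p-1})$, with $V_{p-1}$ on new columns. These rows have weight $\rho$ and contribute $3\eta\,a*b$ at each change, so the net change is $\eta$. A paired column has weight $2\rho+4\le3\rho$, and the others have weight at most $\max(8,3\rho-6)$. The number of triples from G2 and G5 is a multiple of $4$.

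\medskip\noindent\textbf{Step 3.} The rows of the triples still have weight $2$. Add copies of $T$ on new columns until the number $q$ of these triples is a multiple of $4k$. Extend their rows by $I_{q/k}\otimes W_{\rho-2}\otimes\mathbf 1_3$ on $q$ new columns. These columns have weight $3\rho-6$ and are orthogonal to each other and to all previous columns. If $\rho$ is odd and $h=3\rho-3$, also add the rows $(I_q\otimes\mathbf 1_3,\ V_p)$, with the first part on those $q$ columns and $V_p$ on new ones. Both sets of columns then have weight $3\rho-3$.

\medskip All rows now have weight $\rho$, and the number of rows added to the first $N_0$ is a multiple of $12k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $\rho\ge2$ there is a constant $c_\rho$ such that, for all $n\ge\rho+2$ and $N\ge3n+c_\rho$, some design in $\mathcal D_{N,n,2,\rho}$ has $M=M^*$. This design is $D$-optimal. In cases (i), (vi) and (vii) it is also $A$-optimal.
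\end{theorem}

\begin{proof}
By Theorem \ref{bound}, only attainability needs proof. We show that $M^*$ is attainable when $n\ge c$ and $N\ge3n+c$, for a large constant $c$ depending on $\rho$. Lemma \ref{lattice} then covers the finitely many $n<c$, after the constant is enlarged.

By (\ref{period}) and Lemma \ref{basic}(b), we may assume that $N<3n+c+kn\le(k+4)n$. The entries of $M^*$ are then bounded. Here and below, bounds depend on $\rho$ only and not on $c$.

Place the columns of the matrix $F$ of Lemma \ref{starter} on distinct factors, with the first four on factors $1$ to $4$. Then $M^*-F'F=\diag(f_1,\ldots,f_n)$, and $2k\rho$ divides $\sum f_i$. It remains to attain this diagonal matrix.

Let $\rho$ be even. Both $M^*$ and $F'F$ have even row sums, so each $f_i$ is even. Since $M^*_{ii}\ge3\rho-1$, we have $f_i\ge-1$, and so $f_i\ge0$. The factors not used by $F$ have $f_i\ge3\rho$. For large $c$, Lemma \ref{tetris} applies with $g_i=f_i/2$.

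Let $\rho$ be odd. All $r_i$ are at least $3\rho$. At least $c$ of them exceed $3\rho$, because $r=3\rho$ implies $s=(N-3n)\rho\ge c$. Choose a value taken by at least half of the $r_i$, and prescribe $h$ of the same parity. Place the columns of $F$ after the fourth on factors with this value. Then all $f_i$ are non-negative, and every odd $f_i$ is at least $\rho$.

The number of odd $f_i$ is even. List each of these factors once. Then list at most $2k$ of the factors not used by $F$ two further times each, so that the length of the list is a positive multiple of $4k$. Sort the list and deal it cyclically into sets of size $k$. There are at least four sets and no factor occurs more than three times, so each set consists of distinct factors. Put a copy of $W_\rho$, on new rows, on each set.

The weights still required are now even and non-negative, and their sum is divisible by $2k\rho$. For all but a bounded number of factors, the required weight is at least $r_i-\rho$. This is at least $2\rho$, and it exceeds $2\rho$ when $r_i>3\rho$. For large $c$, Lemma \ref{tetris} completes the design.
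\end{proof}

With Lemma \ref{parity}, the theorem also decides when the universally optimal designs considered by Manna and Das (2015) exist in this range.

\begin{corollary}
Let $n\ge\rho+2$ and $N\ge3n+c_\rho$. A paired design with $X'X=(N\rho/n)I$ exists if and only if either $\rho$ is odd, $n\mid N\rho$ and $8\mid N(\rho-1)$, or $\rho$ is even, $2n\mid N\rho$ and $4\mid N\rho$.
\end{corollary}

\begin{remark}
We do not know the least coefficient that can replace $3$ in Theorem \ref{main}, but it is not $1$. Let $\rho=17$, let $N$ be odd with $n\le N<18n/17$, and suppose that $X'X=M^*=\Delta$. The integer matrix $18I-XX'$ is non-negative definite with unit diagonal. Up to signs and order, it is therefore a direct sum of all-ones blocks. Its eigenvalue $1$ has multiplicity $n-s$, so $n-s$ blocks have order one. The corresponding rows $x$ of $X$ are orthogonal and satisfy $\Delta x=17x$. They form a $W(n-s,17)$. As $n-s=18n-17N$ is odd, its determinant would be irrational.
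\end{remark}

\section{Optimal designs for larger choice sets}

In this section $3\le m\le2^\rho-3$. If $m\not\equiv2\pmod4$, we put $M_m^*=v\Delta$.

For $m\equiv2\pmod4$ there is again a parity obstruction. Let $\varepsilon=2/m\le1/3$. Two $\pm1$ columns of length $m$ with equal sums have inner product congruent to $m$ modulo $4$. So in a balanced set, the entry of $\Sigma$ for two distinct active factors is an odd multiple of $\varepsilon$. A design made of balanced sets thus has $M=D+\varepsilon K$, where $D$ is the diagonal part, $D$ and $K$ are integer matrices, and
\begin{equation}\label{par2}
\sum_jK_{ij}\equiv(\rho-1)D_{ii},\qquad\sigma(K)\equiv N\rho(\rho-1)/2\pmod2.
\end{equation}
Let $\mathcal O$ be the set of $i$ with $(\rho-1)r_i$ odd. It has even size, and $r_i$ is constant on it. We put $M^*_m=\Delta+\varepsilon K^*$, where $K^*$ is the adjacency matrix of the following graph.
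\begin{itemize}
\item[(A)] If $|\mathcal O|/2\equiv N\rho(\rho-1)/2\pmod 2$, take a perfect matching of $\mathcal O$, possibly empty.
\item[(B)] If this congruence fails and $\mathcal O$ is empty, take the triangle on $1,2,3$.
\item[(C)] Otherwise take a star with centre $i$ and leaves in $\mathcal O$, together with a perfect matching of the rest of $\mathcal O$. The star has three leaves if $i\in\mathcal O$ and two if $i\notin\mathcal O$, and $i$ is the least index for which this is possible.
\end{itemize}
In each case (\ref{par2}) holds.

\begin{lemma}\label{existm}
If $r$ is sufficiently large in terms of $\rho$, then some design in $\mathcal D_{N,n,m,\rho}$ has $M=M_m^*$.
\end{lemma}

\begin{proof}
Let $L_m$ be the additive group generated by the matrices $\Sigma$ of balanced sets. Work on $\rho$ active factors, and let $w=(1,\ldots,1)$ have length $\rho-2$. A set made of $\lfloor m/2\rfloor$ pairs of opposite profiles, with one more profile if $m$ is odd, is balanced. Since $3\le m\le2^\rho-3$, such a set can be chosen to contain $(1,1,w)$ and $(-1,-1,w)$ but neither $(1,-1,w)$ nor $(-1,1,w)$. Exchanging the former two profiles for the latter two keeps the set balanced and changes $\Sigma$ by $-(4/m)E_{12}$. Thus all $(4/m)E_{ij}$, $i\ne j$, lie in $L_m$.

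Take a balanced set whose active columns have equal sums, and let $P$ be the diagonal indicator matrix of its active factors. If $4\mid m$, the off-diagonal entries of $\Sigma$ are multiples of $4/m$, so $vP\in L_m$. If $m$ is odd, those of $m\Sigma$ are multiples of $4/m$, because $m^2\equiv1\pmod4$. So $mvP\in L_m$. Summing over all sign changes of the active columns gives $2^\rho vP\in L_m$, and hence $vP\in L_m$. In both cases $L_m$ contains $vD$ for every integer diagonal matrix $D$ with $\rho\mid\tr D$.

If $m\equiv2\pmod4$, then $4/m=2\varepsilon$. Reducing the generators modulo the matrices $2\varepsilon E_{ij}$ shows that $D+\varepsilon K\in L_m$ whenever $D+K$ or $D+K+2E_{12}$ lies in $L$. By Lemma \ref{lattice}, this is so whenever $\tr D=N\rho$ and (\ref{par2}) holds.

Now split $M_m^*$ into direct summands. While more than $9\rho+6$ factors remain, split off $4\rho$ factors with a common $r_i$, avoiding the star or triangle and keeping matched pairs together. Each summand, including the last, has order between $\rho+2$ and $9\rho+6$. Each satisfies the conditions just found, and so lies in the group $L_m$ of its order. Moreover, each has the form $rvI+B$, with $B$ in a finite set that depends only on $\rho$.

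For a given order, the sum of $\Sigma$ over all balanced sets is $\nu vI$ for a positive integer $\nu$. Adding any sufficiently large multiple of this to an element of $L_m$ makes all its coefficients non-negative. There are finitely many $B$ and finitely many classes of $r$ modulo $\nu$. So, for large $r$, every summand is a sum of matrices $\Sigma$ of balanced sets. The trace shows that $N$ sets are used in all.
\end{proof}

\begin{theorem}\label{mainm}
For every $\rho\ge3$ there is a constant $c'_\rho$ such that, for all $3\le m\le2^\rho-3$, $n\ge\rho+2$ and $N\ge c'_\rho n$, some design in $\mathcal D_{N,n,m,\rho}$ has $M=M^*_m$. This design is $D$-optimal. If $m\not\equiv2\pmod4$, it minimizes $\tr f(M)$ for every convex non-increasing $f$.
\end{theorem}

\begin{proof}
By Lemmas \ref{schur} and \ref{existm}, only $D$-optimality for $m\equiv2\pmod4$ remains. Take a design with $\det M\ge\det M_m^*$, and let $\varepsilon K$ be the off-diagonal part of $M$. All estimates below are for $r\to\infty$ and are uniform in $n$.

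Let $\lambda$ and $\ell$ be the affine functions such that, at $x=r$ and $x=r+1$, $\lambda(x)$ is the remainder of $(\rho-1)x$ modulo $2$ and $\ell(x)=\frac12\log\{x^2-\varepsilon^2\lambda(x)\}$. The function $h(x)=2r^2\varepsilon^{-2}\{\ell(x)-\log x\}$ is convex. For bounded $x-r$,
\[
h(x)=\varepsilon^{-2}(x-r)(x-r-1)-\lambda(x)+o(1).
\]
By convexity, $h$ is bounded below by a constant, $h\ge-1.1$ at the integers, and $h$ grows at least linearly in $|x-r|$ outside $[r-1,r+2]$. For $x\ge1.1r$ we have $\ell(x)=\log r+x/r-1+O(x/r^2)$. Hence $h(x)\ge\gamma rx$ in that range, for a constant $\gamma>0$.

Call a factor \emph{irregular} if it is active in an unbalanced set. For any other factor $i$, the entries $M_{ii}$ and $K_{ij}$ are integers and satisfy the first congruence in (\ref{par2}). Join $i$ and $j$ when $|K_{ij}|\ge1$. For a component $S$ of this graph with $z_S$ irregular factors, put
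\[
\Psi(S)=\frac{2r^2}{\varepsilon^2}\Big\{\sum_{i\in S}\ell(M_{ii})-\log\det M_S\Big\}+\frac{rz_S}{\rho}.
\]
Suppose first that $z_S=0$ and that $|S|$, the $|M_{ii}-r|$ and the $|K_{ij}|$ are bounded on $S$. Taylor expansion gives
\begin{equation}\label{taylor}
\Psi(S)=\sum_{i\in S}\psi_i+o(1),\qquad
\psi_i=\varepsilon^{-2}(M_{ii}-r)(M_{ii}-r-1)-\lambda(M_{ii})+\sum_jK_{ij}^2 .
\end{equation}
If $M_{ii}\in\{r,r+1\}$, then $\psi_i$ is a non-negative even integer. Otherwise $\psi_i\ge16$, since $\varepsilon^{-2}\ge9$. If all $\psi_i$ vanish on $S$, then $S$ is a single factor with $\lambda=0$ or a matched pair with $\lambda=1$, and $\Psi(S)=0$ exactly.

For $M^*_m$, the sum of the $\Psi(S)$ is therefore $\psi^*+o(1)$, where $\psi^*=0,6,2$ in cases (A), (B), (C) respectively. An unbalanced set has at most $\rho$ active factors and lowers the trace by at least $\varepsilon^2$. Also, $\ell$ has slope at least $1/(2r)$. Fischer's inequality and $\det M\ge\det M_m^*$ thus give
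\begin{equation}\label{budget}
\sum_S\Psi(S)\le\psi^*+o(1)<7.
\end{equation}

We next show that only the bounded components can occur. Take any spanning tree of a component $S$, and remove its leaves one at a time. By (\ref{inv}), removing a leaf $i$ attached to $j$ divides the determinant by at most $M_{ii}-M_{ij}^2/M_{jj}$. Hence
\[
\Psi(S)\ge\sum_{i\in S}h(M_{ii})+\sum_{\text{tree edges }ij}\frac{2r^2K_{ij}^2}{M_{ii}M_{jj}}+\frac{rz_S}{\rho}.
\]
Call $i$ \emph{large} if $M_{ii}>1.1r$. An edge with no large end contributes more than $1.6K_{ij}^2$. A large factor is active in at most $mM_{ii}$ sets, so its degree is at most $\rho mM_{ii}$. Its term $h(M_{ii})\ge\gamma rM_{ii}$ can therefore supply $1.6$ to each of its edges and still exceed $8$. For an irregular factor, $h(M_{ii})+r/\rho>8$. Every other factor contributes at least $-1.1$.

It follows that $\Psi(S)\ge7$ if $S$ contains a large or irregular factor, or if $|S|\ge18$. In the remaining components, the same inequality gives $\Psi(S)\ge7$ if some $|M_{ii}-r|$ or $|K_{ij}|$ exceeds a suitable constant (for $K_{ij}$, use a tree containing $ij$). Thus every component either has $\Psi(S)\ge7$ or satisfies (\ref{taylor}). In particular, all $\Psi(S)$ are non-negative.

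By (\ref{budget}), all components satisfy (\ref{taylor}), and at most three have $\Psi(S)\ne0$. Hence $\sum_i\psi_i\le\psi^*$. So all choice sets are balanced, and after relabelling the diagonal part of $M$ is $\Delta$. Now $\sum_i\psi_i=2\sum_{i<j}K_{ij}^2-|\mathcal O|$, and (\ref{par2}) leaves only the following possibilities for $K$, all with non-zero entries $\pm1$.

In case (A), $K$ is a perfect matching of $\mathcal O$, and $\det M=\det M_m^*$. In case (B), $K$ is a triangle. As in Lemma \ref{odd}, the determinant is largest when its sign product is positive and it lies on $1,2,3$. In case (C), exactly one $\psi_i$ equals $2$, so $K$ is a star of the kind described in (C) together with a matching. The signs do not affect the determinant. Let $a$ be the value of $r_i$ on $\mathcal O$, and let $b$ be the other element of $\{r,r+1\}$. When both kinds of star are possible, the one with two leaves is better precisely when
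\[
\Big(1-\frac{2\varepsilon^2}{ab}\Big)\Big(1-\frac{\varepsilon^2}{a^2}\Big)-\Big(1-\frac{3\varepsilon^2}{a^2}\Big)
=\frac{2\varepsilon^2}{a^2b}\Big(b-a+\frac{\varepsilon^2}{a}\Big)>0,
\]
that is, when $b>a$. So the best centre has the largest possible $r_i$, as in (C). In all cases $\det M\le\det M_m^*$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Casazza, P.G., Fickus, M., Mixon, D.G., Wang, Y., Zhou, Z., 2011. Constructing tight fusion frames. Appl. Comput. Harmon. Anal. 30, 175--187.

de Launey, W., Levin, D.A., 2010. A Fourier-analytic approach to counting partial Hadamard matrices. arXiv:1003.4003.

Ehlich, H., 1964. Determinantenabsch\"atzungen f\"ur bin\"are Matrizen. Math. Z. 83, 123--132.

Galil, Z., Kiefer, J., 1980. $D$-optimum weighing designs. Ann. Statist. 8, 1293--1306.

Geramita, A.V., Seberry, J., 1979. Orthogonal Designs: Quadratic Forms and Hadamard Matrices. Marcel Dekker, New York.

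Gra{\ss}hoff, U., Gro{\ss}mann, H., Holling, H., Schwabe, R., 2004. Optimal designs for main effects in linear paired comparison models. J. Statist. Plann. Inference 126, 361--376.

Graver, J.E., Jurkat, W.B., 1973. The module structure of integral designs. J. Combin. Theory Ser. A 15, 75--90.

Gro{\ss}mann, H., Gra{\ss}hoff, U., Schwabe, R., 2009. Approximate and exact optimal designs for paired comparisons of partial profiles when there are two groups of factors. J. Statist. Plann. Inference 139, 1171--1179.

Gro{\ss}mann, H., Schwabe, R., 2015. Design for discrete choice experiments. In: Handbook of Design and Analysis of Experiments. CRC Press, Boca Raton.

Manna, S., Das, A., 2015. Optimal two-level designs for partial profile choice experiments. arXiv:1510.07800.

Mao, Y., Kessels, R., 2026. Simulated annealing for model-robust partial profile choice designs in healthcare preference studies. arXiv:2604.04294.

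Singh, R., Chai, F.-S., Das, A., 2015. Optimal two-level choice designs for any number of choice sets. Biometrika 102, 967--973.

Street, D.J., Burgess, L., 2007. The Construction of Optimal Stated Choice Experiments: Theory and Methods. Wiley, Hoboken.

Wilson, R.M., 1973. The necessary conditions for $t$-designs are sufficient for something. Utilitas Math. 4, 207--215.

\endgroup

\end{document}
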